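# THE UPPER BOUND ON THE ORDER IN PENALIZED NORMAL MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The order selection method of Chen and Khalili fits a mixture with a deliberately large number $K$ of components. One penalty acts on the mixing proportions and another on the gaps between component parameters. We ask how large $K$ may be, relative to the sample size $n$, for normal mixtures with an unknown common variance. With the first penalty alone, the fit is consistent if and only if $\log K=o(\log n)$. Ordinary maximum likelihood is consistent if and only if $K=o(\log n)$, so the penalty enlarges the permissible range exponentially. For slowly growing $K$, the penalized fit underestimates the variance by $n^{-(1+o_p(1))/\log K}$, whatever the penalty constant. A further transition occurs when $\log K$ is of order $\log n/\log\log n$. With a suitable gap penalty added, the order is selected consistently for every $K$.

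Short Title: UPPER BOUND ON THE ORDER

KEY WORDS: finite mixture model, Gaussian quadrature, modified likelihood, SCAD, structural parameter.

**1. Introduction.** A convenient way to select the order of a mixture is to fit too many components and then merge the superfluous ones. In the method of Chen and Khalili (2006), a penalty proportional to $\sum\log\pi_k$ keeps all $K$ mixing proportions away from zero. This drives every fitted support point towards a true one, and a second penalty then fuses neighbouring points. The user must supply $K$. A user with little prior information will choose it generously, but the theory holds it fixed. That theory also excludes normal mixtures with unknown variance, where the method did particularly well in simulations.

The logarithmic penalty is due to Chen and Kalbfleisch (1996), and underlies the modified likelihood ratio test of Chen, Chen and Kalbfleisch (2001). Manole and Khalili (2021) extended the merging method to multidimensional parameters, with $K$ fixed and the kernel strongly identifiable. For an unknown common variance, Chen and Chen (2003), Chen and Kalbfleisch (2005) and Chen and Li (2009) analyzed two-component fits, and Chen (2017) treats consistency for any fixed order. Lindsay (1989) and Wu and Yang (2020) used moments and quadrature. The latter obtained the rate $n^{-1/(2k)}$ for the variance of a $k$-component mixture. Bariletto et al. (2026) study infinite mixtures with unknown scale. When the variance is known, much more is available on large or unrestricted orders; see Gassiat and van Handel (2013), Zhang and Volgushev (2025), Han, Shen and Wu (2026) and Gassiat and Naulet (2026). We know of no result on the logarithmic penalty with a growing $K$.

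Here we determine exactly which sequences $K=K_n$ give a consistent fit, with and without this penalty. We also find the error of the variance estimate, the size of the likelihood ratio and the spread of the fitted support points. For slowly growing $K$, the $K$ penalized components behave like only $\frac12\log K$ free components at each true support point. Finally, we show that the gap penalty removes every restriction on $K$.

Sections 2 and 3 describe the model and the estimator. Section 4 states the results and Section 5 discusses what remains open. All proofs are in the Appendix.

**2. The normal mixture model.** Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and let
$$f(y;G,\sigma)=\int\phi_\sigma(y-\theta)\,dG(\theta).$$
We observe a random sample $Y_1,\dots,Y_n$ from $f_0=f(\cdot\,;G_0,\sigma_0)$. The mixing distribution $G_0$ is fixed and puts masses $\pi_{0k}>0$ on $K_0$ distinct points $\theta_{0k}$. The log-likelihood is $l_n(G,\sigma)=\sum_i\log f(Y_i;G,\sigma)$.

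The fitted means range over the whole line. We require $\sigma\ge\sigma_*$ for an arbitrary fixed $\sigma_*\in(0,\sigma_0)$, since the likelihood is otherwise unbounded when $K\ge n$.

**3. The penalized estimator.** Let $K=K_n\ge K_0$ be nonrandom. Write $G=\sum_{k=1}^K\pi_k\delta_{\theta_k}$ with $\theta_1\le\dots\le\theta_K$, ties being allowed, and put $\eta_k=\theta_{k+1}-\theta_k$. Up to an additive constant, the criterion of Chen and Khalili is
$$\tilde l_n=l_n(G,\sigma)-\sum_{k=1}^{K-1}p_n(\eta_k)-\kappa W(\pi),\tag{1}$$
where $\kappa\ge0$ is a fixed constant (their $C_K$) and
$$W(\pi)=-\sum_{k=1}^K\log(K\pi_k)=\sum_{k=1}^K\{K\pi_k-1-\log(K\pi_k)\}.\tag{2}$$
Let $(\hat G,\hat\sigma)$ be any global maximizer of (1). We call it *consistent* if, in probability, $\hat\sigma\to\sigma_0$ and $\hat G\to G_0$ weakly. The choice $p_n=0$, $\kappa>0$ gives the modified maximum likelihood estimator, and $p_n=0$, $\kappa=0$ gives the ordinary one.

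Here is an informal account of why $K$ matters. Suppose $f_0$ is standard normal. The fit can lower the variance to $1-v$ and let $G$ imitate $\mathcal N(0,v)$. An $m$-point quadrature rule does this with a density error of about $v^m$, which the data cannot detect if $v^m\approx n^{-1/2}$. Perturbing the rule then supplies about $2m$ parameters with which to fit noise. The likelihood therefore favours a large $m$.

The smallest weight of the rule is about $e^{-2m}$. Since components may coincide, (2) charges almost nothing for masses well above $1/K$, but it does charge for smaller ones. The fit should thus stop at $2m\approx\log K$. The link between extreme Gaussian weights and the size of equal-weight rules goes back to Bernstein (1937); see also Gautschi (1975).

**4. Asymptotic properties.** Throughout,
$$N=\log n,\qquad N^*=\frac{\log n}{\log\log n},\qquad L=\log K,$$
and "with high probability" means with probability tending to one.

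**Theorem 1** *(Permissible upper bounds). Let $p_n=0$.*

*(a) If $\kappa>0$, the estimator is consistent if and only if $\log K=o(\log n)$.*

*(b) If $\kappa=0$, it is consistent if and only if $K=o(\log n)$.*

*If $\liminf L/N>0$ in (a), or $\liminf K/N>0$ in (b), there is a $v_0>0$ such that $\hat\sigma^2<(1-v_0)\sigma_0^2$ with high probability.*

To describe the fit within the permissible range, put
$$V_n=-\log(1-\hat\sigma^2/\sigma_0^2),\qquad R_n=2\{l_n(\hat G,\hat\sigma)-l_n(G_0,\sigma_0)\}.$$

**Theorem 2** *(Variance estimate and likelihood ratio). Let $p_n=0$, $\kappa>0$, $L\to\infty$ and $L=o(N)$. With high probability $\hat\sigma<\sigma_0$, and both $V_nL/N$ and $R_n/L$ lie between two positive constants.*

*Moreover, there is a constant $c_0\in(0,1/K_0]$, equal to 1 when $K_0=1$, such that $V_n$ and $R_n$ are $1+o_p(1)$ times the following entries.*

| Range of $L$ | $V_n$ | $R_n$ |
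|---|---|---|
| $L\le c_0N^*$ | $N/L-(K_0-1)\log N$ | $K_0L$ |
| $N^*/K_0\le L\le N^*$ | $\log N$ | $N^*$ |
| $L\ge N^*$ | $N/L$ | $L$ |

In particular, if $L=o(N^*)$, then for every $\kappa>0$,
$$\sigma_0^2-\hat\sigma^2=n^{-(1+o_p(1))/\log K},\qquad R_n=\{K_0+o_p(1)\}\log K.$$
When $K_0\ge2$, the middle row is a plateau on which $K$ has no first-order effect.

Next, let $\hat r_n=\max_k\min_j|\hat\theta_k-\theta_{0j}|$. The property $\hat r_n\to0$ is what prepares the fit for merging. Chen and Khalili prove it, in their setting, in their Theorems 1 and 3.

**Theorem 3** *(Fitted support points). Under the conditions of Theorem 2,*
$$\hat r_n^2=(\sigma_0^2-\hat\sigma^2)^{1+o_p(1)}\log n,$$
*and $\hat r_n\to0$ in probability if $\limsup L/N^*<c_0$. If $\liminf L/N^*>1$, then $\hat r_n\to\infty$ in probability, whether or not $L=o(N)$.*

**Remark 1** Under homogeneity, the support points thus change from converging to diverging at $K=n^{(1+o(1))/\log\log n}$. This happens before consistency is lost.

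**Remark 2** When $\hat r_n\to0$, restricting the means to a compact interval with the $\theta_{0k}$ in its interior changes nothing, with high probability. The slow rate is therefore not caused by the unbounded parameter space. The inconsistency in Theorem 1 does use unbounded means.

We now restore the gap penalty. The SCAD and HARD penalties of Chen and Khalili have the form $p_n(\eta)=\gamma_n^2\,p(\sqrt n\eta/\gamma_n)$. Here $p$ is continuous, concave and nondecreasing, $p(0)=0$, and $p$ is a positive constant on some half-line $[a,\infty)$.

**Theorem 4** *(Order selection with any upper bound). Let $\kappa>0$, and let $p_n$ have this form with $\gamma_n^2/\log n\to\infty$ and $\gamma_n=o(\sqrt n)$. For every sequence $K_n\ge K_0$, the estimator is consistent, and $\hat G$ has exactly $K_0$ support points with high probability.*

**Remark 3** The choice $\gamma_n=n^{1/4}\log n$ suggested by Chen and Khalili qualifies. Their procedure is thus valid with unknown variance, unbounded means and arbitrarily many initial components.

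**5. Conclusion and further discussion.** With an unknown variance, the logarithmic penalty raises the permissible number of components from $o(\log n)$ to $n^{o(1)}$. Beyond that range it fails for every fixed $\kappa$, and a gap penalty restores consistency.

Three matters are left open. For $K_0\ge2$ and $c_0N^*<L<N^*/K_0$, Theorem 2 gives the orders of $V_n$ and $R_n$ but not their leading constants. We have not found the smallest $\gamma_n$ for which Theorem 4 holds. Finally, the results are asymptotic and concern global maximizers, so they do not describe the output of a particular EM algorithm.

## APPENDIX: Notation and Proofs

By a change of location and scale, take $\theta_{01}=0$ and $\sigma_0=1$. Write $\phi=\phi_1$, $v=1-\sigma^2\le v_*=1-\sigma_*^2$ and $f_{G,v}=f(\cdot\,;G,\sigma)$. The fitted density is $\hat f$. For $v\ge0$ let $\nu=\nu_v=G_0*\mathcal N(0,v)$, so that $f_{\nu,v}=f_0$. Put
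$$\Lambda(f)=\sum_i\log\frac{f(Y_i)}{f_0(Y_i)},\qquad h^2(f)=\int(\sqrt f-\sqrt{f_0})^2 .$$
The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $G_0,\sigma_*,\kappa$. We always take $n$ large.

Every term of the last sum in (2) is nonnegative. Hence, if $G$ has $M$ support points of mass at most $e^{-s}$, then
$$W\ge M(s-L-1).\tag{3}$$
Conversely, suppose $G$ has $M$ support points, with masses $w_i\ge w\ge1/K$. Split the $i$th into $k_i$ equal components, where $|k_i-Kw_i|<1$ and $\sum k_i=K$. This representation has
$$W=\sum k_i\log\frac{k_i}{Kw_i}\le\sum\frac{(k_i-Kw_i)^2}{Kw_i}\le\frac M{Kw}.\tag{4}$$
In particular, $G_0$ has a representation with $W\le C$ for every $K\ge K_0$.

Let $Z$ be an auxiliary standard normal variable, with expectation $E$, and put $\|q\|_r=(E|q(Z)|^r)^{1/r}$. Expectation under $f_0$ is $E_0$. The norms of $L^2(f_0)$ and $L^2(\nu)$ are $\|\cdot\|$ and $\|\cdot\|_\nu$. The orthonormal Hermite polynomials are $H_j(x)=E(x+iZ)^j/\sqrt{j!}$. For a polynomial $q$ of degree less than $m$,
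$$\|q\|_4\le3^{m/2}\|q\|_2,\qquad\|xq\|_2\le2\sqrt m\,\|q\|_2,\qquad\|q(\cdot+\xi)\|_2\le e^{|\xi|\sqrt m}\|q\|_2.\tag{5}$$
The first inequality is hypercontractivity (Janson, 1997). The others follow from the three-term recurrence and from $H_j'=\sqrt jH_{j-1}$. We also use Cramér's inequality $|H_j(x)|\le1.09\,e^{x^2/4}$, and the fact that the zeros of $H_m$, divided by $\sqrt m$, have the semicircle law on $[-2,2]$ as their limiting distribution. Szegő (1975) is a general reference for Hermite polynomials and Gaussian quadrature.

For complex $\zeta$, let $d(\zeta)=\min_k|\zeta-\theta_{0k}|$ and $\omega(\zeta)=\prod_k(\zeta-\theta_{0k})$. With $\Gamma(s)=\max(s,s^{1/K_0})$,
$$c\,\Gamma(d^2)\le|\omega|^{2/K_0}\le C\,\Gamma(d^2),\qquad a^{1/K_0}\Gamma(s)\le\Gamma(as)\le a\Gamma(s)\quad(a\ge1).\tag{6}$$
For $v>0$ define
$$\chi=\chi(v)=\Gamma(vN)/N,\qquad D=D(v)=N/\log(1/\chi),$$
and set $D=0$ for $v\le0$. It will turn out that $D$ counts the parameters available for fitting noise. For $0<v\le v_*$ and $m\le N$ we have $D\le CN$ and
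$$m\chi\le\Gamma(vm)\le N\chi,\qquad\log\frac1v=\max\Big\{\frac ND,\ \frac{K_0N}D-(K_0-1)\log N\Big\}.\tag{7}$$

Let $y_n=\sqrt{2N}+\max_k|\theta_{0k}|$ and $I_n=[-y_n,y_n]$. With high probability $I_n$ contains the data. It then contains the support of $\hat G$, because moving an outlying mean to the nearest observation increases (1).

Let $\mathcal E_b$ be the filled ellipse with foci $\pm y_n$ and semi-axes $y_n\cosh b$ and $y_n\sinh b$. By Bernstein's classical bound, an entire function bounded by $M$ on $\mathcal E_b$ has a Chebyshev expansion $\sum c_jT_j(y/y_n)$ on $I_n$ with $|c_j|\le2Me^{-bj}$.

The first lemma is known; see Ghosal and van der Vaart (2001) and Zhang (2009). We include the short argument.

**Lemma 1** *Let $s_n\ge0$ be nonrandom. With high probability, every $f=f_{G,v}$ with $v\le v_*$ and $\Lambda(f)\ge-s_n$ has $h^2(f)\le C(N^2+s_n)/n$.*

*Proof.* These densities are bounded by $n^C$ on $\mathcal E_1$. Truncate their Chebyshev series and round the coefficients. This shows that those with $h\ge\varepsilon$ have an $n^{-2}$-net $\{f_l\}$, in the supremum norm on $I_n$, with at most $e^{CN^2}$ members. Now $\int\sqrt{(f_l+n^{-2})f_0}\le1-\varepsilon^2/2+C/n$. By Markov's inequality, $\Lambda(f_l+n^{-2})\ge-s_n$ for some $l$ with probability at most $\exp(CN^2+s_n/2-n\varepsilon^2/2)$. ♠

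Call $(G,v)$ *admissible* if $G$ is supported in $I_n$, $-1\le v\le v_*$, and $h(f_{G,v})\le h_n=N^2/\sqrt n$. When $p_n=0$, comparison with the true parameter gives
$$0\le\kappa W(\hat\pi)\le\Lambda(\hat f)+C,\tag{8}$$
where $\kappa W$ is read as zero if $\kappa=0$. Thus $h(\hat f)\le h_n$ with high probability.

Taking characteristic functions gives $e^{-\hat\sigma^2t^2/2}\ge|\int e^{it\theta}dG_0|\,e^{-t^2/2}-o_p(1)$. The modulus exceeds $1/2$ for arbitrarily large $t$, by almost periodicity. Hence $\hat v\ge-o_p(1)$, and $(\hat G,\hat v)$ is admissible with high probability.

Let $z_0,z_1,\dots$ run periodically through $\theta_{01},\dots,\theta_{0K_0}$. Define
$$B_j(\zeta)=\frac1{\sqrt{j!}}\prod_{l<j}(\zeta-z_l),\qquad Q_j(y)=EB_j(y+iZ),\qquad P_j(\theta)=EB_j(\theta+\sqrt{-v}\,Z),$$
and
$$a_j=\int Q_j(f_{G,v}-f_0)=\int P_j\,dG-\int B_j\,dG_0.\tag{9}$$
For $v\ge0$, also $a_j=\int P_j\,d(G-\nu)$.

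**Lemma 2** *(a) Let $(G,v)$ be admissible and $1\le j\le N$. Then $|a_j|\le h_n(CN/j)^{j/2}$. For every polynomial $p$ of degree at most $j$,*
$$\Big|\int p\,d\mu\Big|\le h_nC^j\max_{|\zeta|=\sqrt N}|p(\zeta)|,$$
*where $\mu=G-\nu$ if $v\ge0$, and $\mu=G*\mathcal N(0,-v)-G_0$ if $v<0$.*

*(b) Let $0<v<1$, and let $p=\sum_{j<2m}c_jP_j$ have $\|p\|_\nu=1$. Then*
$$|c_j|\le C^m\sqrt{j!}\;\Gamma(vm)^{-j/2}\min(1,vm)^{-K_0/2}.$$
*If $m\le N$, it follows that $|c_j|\le C^m\chi^{-(j+K_0^2)/2}$.*

*(c) Let $\tau\ge K_0$ and $\rho\le1$. Suppose that $\Gamma(|v|\tau)\le\rho\tau$, and that $\Gamma(d^2)\le\rho\tau$ on the support of $G$. Then $|a_j|\le C^j\rho^{(j-K_0)/2}$ for all $j\ge\tau$.*

*Proof.* (a) Let $M$ be the displayed maximum, so that $|p(\zeta)|\le M(1+|\zeta|/\sqrt N)^j$ everywhere. For $0\le s\le1$ put $\tilde p(y)=Ep(y+isZ)$. Since $G$ is supported in $I_n$ and $j\le N$, we have $\int|\tilde p|^2(f_{G,v}+f_0)\le C^{2j}M^2$. The Cauchy–Schwarz inequality gives $|\int\tilde p\,(f_{G,v}-f_0)|\le h_nC^jM$. Take $s=1$ and $p=B_j$ for the first claim, and $s=\min(\sigma,1)$ for the second.

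(b) The polynomial $\check p(\zeta)=Ep(\zeta+\sqrt vZ)$ equals $\sum c_jB_j$. Expand $p(\theta_{0k}+\sqrt vx)$ in the $H_j$ and use $EH_j(\xi+Z)=\xi^j/\sqrt{j!}$. This gives $|\check p(\theta_{0k}+\sqrt v\xi)|\le Ce^{|\xi|^2/2}$ for complex $\xi$. Cauchy's formula for divided differences reads
$$c_j=\frac{\sqrt{j!}}{2\pi i}\oint_{d(\zeta)=\sqrt{vm}}\frac{\check p(\zeta)\,d\zeta}{\prod_{l\le j}(\zeta-z_l)}.$$
The contour has length at most $2\pi K_0\sqrt{vm}$, and $|\zeta-z_j|\ge\sqrt{vm}$ on it. The other factors form $\lfloor j/K_0\rfloor$ copies of $\omega$, to which (6) applies, and fewer than $K_0$ remaining factors. Each of these has squared modulus at least $vm\ge\Gamma(vm)\min(1,vm)$. This proves the first bound. The second follows from (7), $j!\le(2m)^j$ and $\min(1,vm)\ge\chi^{K_0}$.

(c) For $j\ge K_0$, $B_j$ vanishes on the support of $G_0$. For $\theta$ in the support of $G$ and $\zeta=\theta+\sqrt{-v}Z$, (6) gives $\Gamma(d(\zeta)^2)\le C\rho(j+Z^2)$. Grouping the factors as in (b) yields $|B_j(\zeta)|^2\le C^j\rho^{j-K_0}(j+Z^2)^j/j!$. Now use (9). ♠

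The next proof combines the shrinking argument of Blum and Kalai (1999) with a localized prior in the manner of Catoni (2007).

**Lemma 3** *Let $\mathcal F$ be a compact convex set of densities, of dimension at most $k\ge1$. Suppose $f_0\in\mathcal F$ and $f\ge f_0/4$ for all $f\in\mathcal F$. Then $P(\sup_{\mathcal F}\Lambda>Ck)\le C/k$ for an absolute constant $C$.*

*Proof.* Put $\mathcal K(f)=-E_0\Lambda(f)$. The bound $f\ge f_0/4$ gives $nh^2\le\mathcal K\le3nh^2$ and $\operatorname{Var}\Lambda\le16nh^2$. Hence $E_0e^{\Lambda/2}\le e^{-\mathcal K/6}$.

Let $M(s)=\int_{\mathcal F}e^{-s\mathcal K}df$, with Lebesgue measure on the affine hull of $\mathcal F$. Convexity of $\mathcal K$ and the substitution $f\mapsto(f+f_0)/2$ give $M(1/8)\le2^kM(1/4)$. The probability measure $\Pi\propto e^{-\mathcal K/4}df$ therefore has $\int\mathcal K\,d\Pi\le8k\log2$. So $X=\int(\Lambda+\mathcal K)\,d\Pi$ has mean zero and variance at most $Ck$.

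For $g\in\mathcal F$, substitute $f\mapsto(f+g)/2$. Concavity of $\Lambda$ and Jensen's inequality give
$$\int e^{\Lambda/2}df\ge2^{-k}e^{\Lambda(g)/4}\int e^{\Lambda/4}df\ge2^{-k}M(1/4)\,e^{\{\Lambda(g)+X\}/4}.$$
The left side has mean at most $M(1/8)$. Thus $E_0\exp\{(\sup\Lambda+X)/4\}\le4^k$. The Markov and Chebyshev inequalities finish the proof. ♠

Part (a) below is the likelihood counterpart of the sharp Hellinger rate of Wang and Li (2026). Part (b) is what makes the thresholds in Theorem 1 exact.

**Lemma 4** *(a) With high probability, $\Lambda(f_{G,v})\le CN$ for all $G$ and all $v\le v_*$.*

*(b) For every $\varepsilon>0$ there is a $v_0>0$ such that, with high probability, $\Lambda(f_{G,v})\le\varepsilon N$ for all $G$ and all $v\le v_0$.*

*Proof.* Fix $v\in(0,v_*]$. Every $f_{G',v'}$ with $v'\le v$ has the form $f_{G,v}$. The supremum of $\Lambda$ over these densities is attained by a $G$ supported in the range of the data (Lindsay, 1983). By Lemma 1, it suffices to bound $\Lambda$ over admissible pairs with this fixed $v$. For such a pair put $f=f_{G,v}$ and
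$$g(\zeta)=\sqrt n\,e^{\zeta^2/4}\{f(\zeta)-f_0(\zeta)\}.$$

*Step 1.* Suppose that $|g|\le n^a$ on $\mathcal E_b$ for all these pairs, where $a>0$ and $0<b\le1$ are fixed. We show that $\sup\Lambda\le CaN/b$ with high probability.

Let $w=n^{-1/2}e^{-y^2/4}/f_0$ on $I_n$, and $w=0$ elsewhere. On $I_n$ we have $f_0=n^{o(1)}e^{-y^2/2}$, and so $n^{-1/2-o(1)}\le w\le n^{o(1)}$. Also $E_0w^2\le n^{-1+o(1)}$. With $e_j=wT_j(\cdot/y_n)$, the function $u=f/f_0-1$ satisfies
$$u=gw=\sum_jc_je_j\ \text{ on }I_n,\qquad|c_j|\le2n^ae^{-bj}.$$
Put $J=\lceil3aN/b\rceil$ and $r=\sum_{j>J}c_j(e_j-E_0e_j)$. Uniformly in $G$, we have $\sup|r|\to0$ and $|r|\le n^{-2a+o(1)}w$ on $I_n$. Summing the bounds on the coefficients also gives $E_0\sup_G|\sum_ir(Y_i)|\le n^{-2a+o(1)}$.

Let $u^\circ$ equal $u$ on $I_n$, and equal the constant $E_0(u\mid Y\notin I_n)$ elsewhere. Put $q=(u^\circ-r)/2$. Then $E_0q=0$ and $q\ge-3/4$, and $q$ lies in the span of $1,1_{I_n},e_0,\dots,e_J$. By Lemma 3, with high probability $\sum_i\log\{1+q(Y_i)\}\le CJ$ for all such $q$. On $I_n$, concavity gives
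$$\tfrac12\log(1+u)\le\log(1+q+r/2)\le\log(1+q)+r/2+2|rq|.$$
Since $|q|\le n^aw$ there, $\sum_i|rq|(Y_i)\le n^{-a+o(1)}\sum_iw(Y_i)^2=o_p(1)$. This proves the claim. Part (a) follows, because $|g|\le n^C$ on $\mathcal E_1$.

*Step 2.* Fix $b\in(0,1)$. We show that $|g|\le n^{Cb^2}$ on $\mathcal E_b$ if $v\le1/2$ is small enough, with $C$ independent of $b$. Step 1 then gives $\sup\Lambda\le CbN$, which proves (b).

Put $R=b^2\sqrt N$. Since $f-f_0=\int\phi_\sigma(\cdot-\theta)\,d(G-\nu)$, we can write $g=g_1+g_2-g_3$. Here $g_1$ comes from $G-\nu$ on $|\theta|\le R$, while $g_2$ and $g_3$ come from $G$ and $\nu$ on $|\theta|>R$. As $\nu(|\theta|>R)\le n^{-b^4/(3v)}$, we have $|g_3|\le1$ on $\mathcal E_b$ for small $v$.

Let $m\sim\delta N$ be even, with $\delta=\delta(b)$ small. Lemma 2(a) gives $|\int(\theta/R)^jd(G-\nu)|\le n^{-1/2+b^2}$ for $j\le m$. For small $v$, also $\int(\theta/R)^md\nu\le\{(C+\sqrt{vm})/R\}^m\le1/n$. Hence $\int(\theta/R)^md(G+\nu)\le2n^{-1/2+b^2}$, and
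$$\Big|\int_{|\theta|\le R}(\theta/R)^j\,d(G-\nu)\Big|\le3n^{-1/2+b^2}\qquad\text{for all }j\ge0.$$
For $j\le m$ this follows by subtracting the part with $|\theta|>R$. For $j>m$ it follows by comparison with the $m$th power.

For $\zeta\in\mathcal E_b$ and complex $|\theta|\le2R$, we have $|e^{\zeta^2/4}\phi_\sigma(\zeta-\theta)|\le n^{Cb^2}$. Expanding in powers of $\theta$ and using Cauchy's estimates gives $|g_1|\le n^{Cb^2}$ on $\mathcal E_b$.

It remains to treat $g_2$, which is nonnegative on the real line. From $|f-f_0|\le(\sqrt f-\sqrt{f_0})^2+2\sqrt{f_0}\,|\sqrt f-\sqrt{f_0}|$ we get
$$\int_{I_n}|g|\le n^{o(1)}(nh_n^2+\sqrt nh_n)=n^{o(1)}.$$
Thus $\int_{I_n}g_2\le n^{Cb^2}$. Since $G$ is supported in $I_n$, we have $|g_2'|\le C\sqrt Ng_2$ on $[-2y_n,2y_n]$. Therefore $g_2(y)\le n^{Cb^2}$ for $|y|\le(1+b^2)y_n$. Every $y+is\in\mathcal E_b$ has $y$ in this range and $|s|\le2by_n$. Finally, $|g_2(y+is)|\le e^{s^2}g_2(y)$. ♠

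We turn to quadrature. Call a linear functional $\Delta$ on the polynomials of degree less than $2m$ *$m$-small* if $\Delta1=0$ and $|\Delta p|\le5^{-m}\|p\|_\nu$ for all such $p$.

**Lemma 5** *Let $0<\varepsilon\le1/10$. There are $A,c>0$, depending also on $\varepsilon$, such that the following hold for all large $m$, uniformly in $0<v<1$.*

*(a) Every $m$-small $\Delta$ is given by $G-\nu$ for some distribution $G$ with at most $K_0m$ support points, each having $d^2\le9vm$ and mass at least $e^{-2(1+\varepsilon)m_0}$. One may always take $m_0=m$. If $vm\le1/A$, one may take $m_0=m/K_0$.*

*(b) If $G$ is finitely supported and $G-\nu$ is $m$-small, then at least $cm$ support points of $G$ have $d^2\ge vm_0$ and mass at most $e^{-2(1-\varepsilon)m_0}$. One may take $m_0=m$ if $vm\ge A$ or $K_0=1$, and $m_0=m/K_0$ if $vm\le1/A$. One may always take $m_0=cm$.*

*Proof.* It suffices to argue along sequences with $m\to\infty$, replacing the conditions involving $A$ by $vm\to0$ and $vm\to\infty$. The last assertion of (b) follows from the others: if $1/A<vm<A$, replace $m$ by $\lfloor m/A^2\rfloor$. Write $R=\sqrt{vm}$.

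(a) For a polynomial $g$ of degree less than $2m$ with $\|g\|_\nu\le2\cdot5^{-m}$, define
$$\mathcal L_kq=E[q(Z)\{1+g(\theta_{0k}+\sqrt vZ)\}].$$
By (5), if $\deg q<m$ and $\|q\|_2=1$, then $\mathcal L_k(q^2)$ and $\mathcal L_k(xq^2)$ differ from their values at $g=0$ by at most $C\sqrt m(3/5)^m$. So for each $l\le m$, $\mathcal L_k$ has an $l$-point Gaussian rule with positive weights. It is exact to degree $2l-1$ and continuous in $g$.

If $q_i$ is the Lagrange polynomial of the node $x_i$, then $|x_i|=|\mathcal L_k(xq_i^2)|/\mathcal L_k(q_i^2)\le2\sqrt l+1$. By Cramér's inequality, the weight of this node satisfies
$$\mathcal L_k(q_i^2)\ge\tfrac12\|q_i\|_2^2\ge\frac1{2\sum_{j<l}H_j(x_i)^2}\ge\frac{e^{-x_i^2/2}}{3l}\ge e^{-(2+o(1))l}.$$
Map the $k$th rule by $x\mapsto\theta_{0k}+\sqrt vx$, multiply it by $\pi_{0k}$, and sum over $k$. Call the result $G_g$. Let $g_0$ be the polynomial that represents $\Delta$ in $L^2(\nu)$. With $l=m$, the measure $G_{g_0}$ proves the first claim.

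Now let $R\to0$, $K_0\ge2$, $m_0=m/K_0$ and $l=\lceil(1+\varepsilon/2)m_0\rceil$. Let $\deg p<2m$ and $\|p\|_\nu=1$. On the discs $d\le1$ we have $\sqrt{j!}\,|P_j|\le C^m$, so Lemma 2(b) gives $|p|\le C^mR^{-2m_0-K_0}$ there. The same bound holds for the Taylor coefficients of $p$ at each $\theta_{0k}$. The $k$th rule integrates the terms of degree less than $2l$ exactly. Therefore
$$\Big|\int p\,dG_g-\int p(1+g)\,d\nu\Big|\le C^mR^{2l-2m_0-K_0}\le5^{-m}.$$
Let the polynomial $e(g)$ represent this error functional. The map $g\mapsto g_0-e(g)$ is continuous and sends the ball $\|g\|_\nu\le2\cdot5^{-m}$ into itself. By Brouwer's theorem it has a fixed point, and there $G_g-\nu=\Delta$.

(b) First consider measures $\mu$ such that, as $l\to\infty$,
$$\int q^2d\mu=e^{o(l)}\|q\|_2^2\qquad\text{uniformly for }\deg q<l.\tag{10}$$
Put $\eta=\varepsilon/6$ and $l_i=\lfloor(1-i\eta)l\rfloor$. We claim that $\{|x|>2\sqrt{l_3}\}$ contains at least $cl$ support points of $\mu$, and has mass at most $e^{-2l_3+o(l)}$.

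For $x\ge2\sqrt k$ and $j<k$, induction in the three-term recurrence shows that the ratio of the monic Hermite polynomials of degrees $j+1$ and $j$ is at least $\sqrt k+\sqrt{k-j}$. Since $\int_0^1\log(1+\sqrt s)\,ds=1/2$, we get
$$H_k(x)^2\ge k^ke^k/k!=e^{2k-o(k)}\qquad(|x|\ge2\sqrt k).$$
Taking $q=H_{l_3}$ in (10) proves the bound on the mass.

By the semicircle law, at least $cl$ nodes of the $l_1$-point Gauss–Hermite rule exceed $2\sqrt{l_2}$. Their Lagrange polynomials span a space on which $EZq(Z)^2\ge2\sqrt{l_2}\|q\|_2^2$. If $\mu$ had fewer than $cl$ support points in $\{|x|>2\sqrt{l_3}\}$, some $q$ in this space with $\|q\|_2=1$ would vanish at all of them. With $s=l-l_1$, Jensen's inequality and (10) would give
$$(4l_2)^s\le\|x^sq\|_2^2\le e^{o(l)}\int x^{2s}q^2d\mu\le e^{o(l)}(4l_3)^s,$$
which is false. The claim follows.

We now verify (10). Smallness and (5) give $\int q^2dG=(1+o(1))\int q^2d\nu$ uniformly for $\deg q<m$. Use the coordinate $x=\theta/\sqrt v$. If $R\to\infty$ or $K_0=1$, the components of $\nu$ have centres $o(\sqrt m)$ in this coordinate. By the last inequality in (5), $G$ itself then satisfies (10) with $l=m$.

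If $R\to0$ and $K_0\ge2$, put $k=\lfloor m/K_0\rfloor$, $s=\lfloor\eta k\rfloor$ and $U(\theta)=\prod_{i\ge2}(1-\theta/\theta_{0i})^k$. For $\deg q<k-s$ and $\|q\|_2=1$, we have
$$\int q(\theta/\sqrt v)^2U(\theta)^2\,d\nu=e^{o(m)}.\tag{11}$$
To see this, consider the first component of $\nu$. We have $U(\sqrt vx)^2\le e^{\lambda|x|}$ with $\lambda=Cm\sqrt v=o(\sqrt m)$. Also $Eq(Z)^2e^{\pm\lambda Z}=e^{\lambda^2/2}\|q(\cdot\pm\lambda)\|_2^2\le e^{o(m)}$, which gives the upper bound. By (5), the set $|Z|\le3\sqrt m$ carries at least half of $Eq(Z)^2$. On it $U^2=e^{o(m)}$, which gives the lower bound.

For the other components, use $|q(x)|\le C^m(1+|x|/\sqrt m)^{k-s}$. At $\theta=\theta_{0i}+\sqrt vZ$ it gives $|qU|\le C^mR^s(1+|Z|/\sqrt m)^m$. These components contribute at most $C^mR^{2s}$, and (11) follows.

Since $\deg(qU)<m$, (11) also holds with $G$ in place of $\nu$. For $\deg q<l=k-2s$, apply it to $x^sq$. The set $|\theta|>\sqrt R$ then contributes at most $e^{o(m)}(4R)^s$ to $\int q^2U^2dG$, which is negligible. On $|\theta|\le\sqrt R$ we have $U^2=e^{o(m)}$. Hence the restriction of $G$ to this interval satisfies (10).

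In both cases $l_3\ge(1-5\eta)m_0$ for large $m$, and the points supplied by the claim have $d^2\ge vm_0$. ♠

We next expand the likelihood. Let $\psi_j(y)f_0(y)$ be $\sqrt{j!}$ times the divided difference of $\zeta\mapsto\phi(y-\zeta)$ at $z_0,\dots,z_j$. By the Hermite–Genocchi formula, it is an average of $H_j(y-\xi)\phi(y-\xi)$ over points $\xi$ in the convex hull of the $\theta_{0k}$. For such $\xi$, $\phi(y-\xi)\le Cf_0(y)$. Consequently
$$|\psi_jf_0|\le C,\qquad(E_0\psi_j^4)^{1/4}\le C3^{j/2},\qquad E_0(Q_j\psi_l)=\delta_{jl}.$$
The last identity holds because $\int Q_j(y)\phi(y-\zeta)\,dy=B_j(\zeta)$. In particular $E_0\psi_l=0$ for $l\ge1$.

Insert the Newton series $\phi(y-\zeta)=f_0(y)\sum_jB_j(\zeta)\psi_j(y)$ into $\phi_\sigma(y-\theta)=E\phi(y-\theta-\sqrt{-v}Z)$. For compactly supported $G$ and $|v|\le1/4$ the convergence is absolute, and
$$f_{G,v}/f_0-1=\sum_{j\ge1}a_j\psi_j.$$
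For $u=\sum_{j\ge1}a_j\psi_j$ write $|u|_\circ=\sup_j2^j|a_j|$. Let $u_t$ maximize $\sum_iu(Y_i)-n\|u\|^2/2$ over the span of $\psi_1,\dots,\psi_t$. The maximum is $S_t/2$, where $S_t=n\|u_t\|^2$.

**Lemma 6** *(a) Let $0<\delta\le1/20$. Uniformly over $|u|_\circ\le n^{-1/2+\delta}$ and $|u'|_\circ\le n^{-1/2-2\delta}$,*
$$\sum_i\log\{1+u(Y_i)+u'(Y_i)\}=\sum_iu(Y_i)-\frac n2\|u\|^2+o_p(1).$$

*(b) We have $|u_t|_\circ\le C^t\sqrt{S_t/n}$. There is a $c>0$ such that, whenever $t_n\to\infty$, $S_t/t\to1$ in probability uniformly over $t_n\le t\le cN$.*

*Proof.* (a) The function $F=\sum_j2^{-j}|\psi_j|$ has $E_0F^4<\infty$, and $|u|\le|u|_\circ F$. Bounding the series term by term gives, uniformly in $u$,
$$\Big|\sum_iu(Y_i)\Big|\le|u|_\circ O_p(\sqrt n),\qquad\Big|\sum_iu(Y_i)^2-n\|u\|^2\Big|\le|u|_\circ^2O_p(\sqrt n),\qquad\sum_i|u(Y_i)|^3\le|u|_\circ^3O_p(n).$$
Expand the logarithm, and note that $n\|u\|\|u'\|\le Cn^{-\delta}$.

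(b) Since $\|Q_j\|\le C^j$, biorthogonality gives $|u|_\circ\le C^t\|u\|$ on the span. An orthonormal basis $e_1,\dots,e_t$ of the span thus has $\sum e_l^2\le C^tF^2$. Now $S_t=n^{-1}\sum_l\{\sum_ie_l(Y_i)\}^2$ has mean $t$ and variance at most $2t+C^t/n$. This is at most $3t$ for $t\le2cN$. Apply Chebyshev's inequality along a geometric sequence of values of $t$ with ratio near one, and use the monotonicity of $S_t$ in $t$. ♠

**Lemma 7** *Let $0<\delta\le1/20$. There is a $c_\delta>0$ such that the following holds when $m\to\infty$ and $m\le c_\delta N$. With high probability there is a pair $(G,v)$, with $0<v\le v_*$ and $\Lambda(f_{G,v})\ge(1-11\delta)m$, such that $G$ has at most $K_0m$ support points, each of mass at least $e^{-2(1+\delta)m}$. If $2m\le N^*$, the masses can be taken to be at least $e^{-2(1+\delta)m/K_0}$.*

*Proof.* Choose $v$ so that $\chi^m=n^{-1/2-3\delta}$. For small $c_\delta$, we have $v\le\chi\le\min(v_*,1/4)$. Put $t=\lfloor2(1-10\delta)m\rfloor$, so that $\chi^{-t/2}\le n^{1/2-2\delta}$. Fixed powers of $\chi$ are $n^{o(1)}$. By Lemma 6(b), $|u_t|_\circ\le n^{-1/2+\delta}$ with high probability.

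Define $\Delta P_j$ to be the coefficient of $\psi_j$ in $u_t$ for $1\le j\le t$, and zero for the other $j<2m$. Lemma 2(b) gives $|\Delta p|\le C^mn^{-\delta+o(1)}\|p\|_\nu$, so $\Delta$ is $m$-small. Take $G$ from Lemma 5(a) with $\varepsilon=\delta$. If $2m\le N^*$, then $\Gamma(vm)\le N\chi\le N^{-6\delta}$, so the choice $m_0=m/K_0$ is available.

By (9), $f_{G,v}/f_0-1=u_t+u'$ with $u'=\sum_{j\ge2m}a_j\psi_j$. Apply Lemma 2(c) with $\tau=2m$ and $\rho=9N\chi/(2m)$, which is small when $c_\delta$ is. It gives
$$|u'|_\circ\le(CN/m)^m\chi^{m-K_0/2}\le n^{-1/2-2\delta}.$$
By Lemma 6, $\Lambda(f_{G,v})=S_t/2+o_p(1)=\{1-10\delta+o_p(1)\}m$. ♠

**Proof of Theorem 1.** Let $(G,v)$ be admissible with $v>0$. For $\deg p<2m\le N$, parts (a) and (b) of Lemma 2 give
$$\Big|\int p\,d(G-\nu)\Big|=\Big|\sum_{j<2m}c_ja_j\Big|\le h_n(CN/m)^m\chi^{-m-K_0^2/2}\|p\|_\nu.$$
Since $\chi=n^{-1/D}$, for each $\varepsilon>0$ there is a $\delta>0$ such that
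$$G-\nu\ \text{ is $m$-small whenever }\ 1/\delta\le m\le\min\{(1-\varepsilon)D/2,\ \delta N\}.\tag{12}$$
Put $\hat D=D(\hat v)$, which is at most $CN$. Use (12) with $m$ a small multiple of $\hat D$, and apply Lemma 5(b). With high probability, either $\hat D\le C$ or
$$\hat G\ \text{ has at least $c\hat D$ support points with mass at most $e^{-c\hat D}$ and $d^2\ge c\hat v\hat D$}.\tag{13}$$

*Sufficiency.* If $\kappa>0$, then $W(\hat\pi)\le CN$ by (8) and Lemma 4(a). So (3) and (13) give $\hat D\le C(L+\sqrt N)$. If $\kappa=0$, (13) gives $\hat D\le CK$. Under the stated conditions $\hat D=o_p(N)$, so $\hat v\le o_p(1)$ by (7). We already know that $\hat v\ge-o_p(1)$. Thus $\hat\sigma\to1$. As $h(\hat f)\to0$, characteristic functions show that $\hat G\to G_0$.

*Necessity.* Suppose $\liminf L/N>0$ in (a), or $\liminf K/N>0$ in (b). Apply Lemma 7 with $\delta=1/20$ and $m=\lfloor\alpha N\rfloor$, where $\alpha>0$ is small. The resulting $G$ has at most $K$ support points. In case (a), (4) gives it a representation with $W=o(1)$. Hence $\Lambda(\hat f)\ge\alpha N/3$ with high probability, and Lemma 4(b) forces $\hat v>v_0$. If the growth condition merely fails, apply this argument along a subsequence. ♠

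**Proof of Theorem 2.** Let $D_n$ be the median of $L$, $N^*$ and $K_0L$. Put $\tau=\max(\hat D,L/2)$ and $w=n^{-1/\tau}$.

By Theorem 1, Lemma 4(b) and (8), $W(\hat\pi)=o_p(N)$. So by (3), every mass of $\hat G$ is at least $n^{-o_p(1)}$. We may thus work on events of probability tending to one on which $\tau=o(N)$ and all masses are at least $n^{-o(1)}$, with nonrandom $o(\cdot)$ terms. On these events $w\to0$ and $N/\tau=w^{-o(1)}$.

*Step 1: location of the support.* We show that
$$\Gamma(\hat r_n^2)\le Nw^{1-o(1)},\qquad\Gamma(|\hat v|\tau)\le Nw.\tag{14}$$
If $\hat v\ge0$, then $\Gamma(\hat vN)\le Nw$, which gives the second bound. Put $k=\lfloor\tau/(2K_0)\rfloor$, so that $w^{K_0k}\ge n^{-1/2}$. By (6) and Lemma 2(a),
$$\int\omega^{2k}d\hat G\le(CNw)^{K_0k}+h_n(CN)^{K_0k}\le2N^2(CNw)^{K_0k}.$$
Divide by the smallest mass and take the $K_0k$th root. This gives the first bound.

If $\hat v<0$, apply Lemma 2(a) to $\omega^2$, and use $E\omega(\theta+sZ)^2\ge cE\,d(\theta+sZ)^2\ge c\{d(\theta)^2+s^2\}$. This gives $\hat r_n^2+|\hat v|\le n^{-1/2+o(1)}$. Since $\tau\to\infty$, we have $w=n^{-o(1)}$, and (14) follows.

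*Step 2: upper bound on the likelihood.* Fix a small $\varepsilon>0$ and put $t=\lceil(1+\varepsilon)\tau\rceil$. By (14), Lemma 2(c) applies with $\rho=w^{1-o(1)}$. It gives $2^j|a_j|\le n^{-1/2-\varepsilon/3}$ for $j>t$. Lemma 2(a) gives $2^j|a_j|\le n^{-1/2+o(1)}$ for $j\le t$. By Lemma 6, $R_n\le S_t+o_p(1)$. As $\varepsilon$ is arbitrary, $R_n\le\{1+o_p(1)\}\tau$.

*Step 3: lower bound.* Apply Lemma 7 with $m=\lfloor(1-\delta)D_n/2\rfloor$. Either $D_n=L$ or $D_n=\min(N^*,K_0L)$. In both cases we obtain masses of at least $K^{-1+\delta^2}$, so that $W=o(1)$ by (4). As $\delta$ is arbitrary,
$$\{1-o_p(1)\}D_n+2\kappa W(\hat\pi)\le R_n\le\{1+o_p(1)\}\tau.\tag{15}$$
Since $D_n\ge L$, with high probability $\tau=\hat D$, $\hat v>0$ and $W(\hat\pi)\le C\hat D$.

*Step 4: upper bound on $\hat D$.* By (12), Lemma 5(b) applies with $m=\lfloor(1-\varepsilon)\hat D/2\rfloor$. Together with (3) and $W(\hat\pi)\le C\hat D$, it yields
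$$2(1-\varepsilon)m_0\le L+C_\varepsilon.\tag{16}$$
Taking $m_0=cm$ for one fixed $\varepsilon$ gives $\hat D\le C_1L$. With (15) and (7), this proves the first assertion of the theorem.

If $K_0=1$, take $m_0=m$ in (16) to get $\hat D\le\{1+o_p(1)\}L$.

Let $K_0\ge2$. If $\hat D\ge(1+\varepsilon)N^*$, then $\Gamma(\hat vm)\ge m\chi\ge mN^{-1/(1+\varepsilon)}\to\infty$, so we may take $m_0=m$. Hence $\hat D\le\{1+o_p(1)\}\max(N^*,L)$ in all cases. This maximum equals $D_n$ when $L\ge N^*/K_0$.

If instead $L\le c_0N^*$, where $c_0=\min\{1/K_0,1/(2C_1)\}$, then $\hat D\le N^*/2$. So $\Gamma(\hat vm)\le N\chi\le1/N$, and we may take $m_0=m/K_0$. This gives $\hat D\le\{1+o_p(1)\}K_0L$.

By (15), both $\hat D/D_n$ and $R_n/D_n$ tend to one in probability in every row of the table. The entries for $V_n$ follow from (7). ♠

**Proof of Theorem 3.** In the preceding proof, with high probability $w=\chi(\hat v)\ge\hat v$. So (14) reads $\Gamma(\hat r_n^2)\le\Gamma(\hat vN)w^{-o(1)}$, and (6) gives $\hat r_n^2\le N\hat v^{1-o(1)}$. By (13), $\hat r_n^2\ge c\hat v\hat D\ge cN\hat v/\log(1/\hat v)$. This proves the formula. When $L=o(N)$, the two limits follow from the table.

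Along a subsequence on which $L/N$ is bounded away from zero, Theorem 1 gives $\hat v>v_0$ with high probability. Then $\hat D\ge N/\log(1/v_0)$, and (13) shows that $\hat r_n\to\infty$. ♠

**Proof of Theorem 4.** Comparison with the true parameter and Lemma 4(a) give, with high probability,
$$\sum_kp_n(\hat\eta_k)\le(K_0-1)\gamma_n^2p(a)+CN,\qquad\Lambda(\hat f)\ge-O(\gamma_n^2).\tag{17}$$
Call a gap *long* if it is at least $a\gamma_n/\sqrt n$, and let $\eta$ be the sum of the other gaps. By concavity, those other gaps cost at least $\{p(a)/a\}\gamma_n\sqrt n\,\eta$. So (17) implies that there are at most $K_0-1$ long gaps, and that $\eta=O(\gamma_n/\sqrt n)=o(1)$. The support of $\hat G$ thus consists of at most $K_0$ groups of vanishing diameter.

By Lemma 1 and (17), $h(\hat f)\to0$. Consider subsequential limits of the group masses, the group locations and $\hat\sigma$, allowing infinite limits. Finite normal mixtures are identifiable (Teicher, 1963). So there must be exactly $K_0$ groups, their locations and masses converge to those of $G_0$, and $\hat\sigma\to1$. This proves consistency.

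There are now exactly $K_0-1$ long gaps, so (17) improves the bound on $\eta$ to $O\{N/(\gamma_n\sqrt n)\}=o(\gamma_n/\sqrt n)$. Move every $\hat\theta_k$ to the weighted mean of its group, keeping $\hat\pi$ and $\hat\sigma$ fixed, and call the resulting density $\bar f$. This leaves $W$ unchanged and lowers the gap penalty by at least $\{p(a)/a\}\gamma_n\sqrt n\,\eta$.

The first-order terms cancel in a Taylor expansion about the group means, so $\hat f(y)/\bar f(y)\le1+C\eta^2e^{C|y|}$. The log-likelihood therefore falls by at most $O_p(n)\eta^2=o_p(\gamma_n\sqrt n)\eta$. With high probability the move would strictly increase (1) unless $\eta=0$. Hence each group is a single point. ♠
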